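# Counting the Errors of One-dimensional Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng's theorem that the mean generalization error of the one-dimensional support vector machine is $1/(4t)$ is proved here by asking which of several random points is the smallest. The argument gives the value for every sample size, namely $t/[2(t+1)(2t+1)]$, and so also corrects the remainder term of the original statement. The variance and all higher moments follow in the same way.

## 1 Introduction

The support vector machine (SVM) separates two classes of examples by the hyperplane of largest margin. How often does it misclassify a new input? General answers usually take the form of upper bounds [7, 5]. For two uniformly distributed classes on the line, with $t$ examples from each, Feng [3] found the constants: the error has mean $1/(4t)$, which is his main theorem, and variance $1/(16t^2)$. His proof uses extreme value theory to replace the support vectors by exponential variables, splits the error into truncated terms, and integrates each term. The companion paper of Feng and Williams [4] is also based on extreme values. We have not seen its full text, so our comparisons are with [3].

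Here we prove the theorem from one fact: each of $n$ independent uniform points is the smallest with probability $1/n$. This has three advantages. Firstly, the proof takes a few lines, with no limit theorem, no density of an extreme value and no integral to evaluate. Secondly, it is exact for every $t$. This matters because [3] writes its equalities up to terms of order $\exp(-t)$, and for uniform examples that precision is incorrect: the remainder in the mean has order $t^{-2}$. The value $1/(4t)$ is correct asymptotically, and it is exact for the exponential variables with which Feng calculates. We prove both statements. Thirdly, the same count gives every moment and extends to classes of different widths.

The device of adding a random point and appealing to symmetry is old. It is associated with Bayes' billiard table [1], and in learning theory it underlies leave-one-out arguments [6, 7]. Adding $k$ points to express the $k$th moment of an error is also known; see, for example, the ghost-sample identity in [5, Section 4]. Our contribution is to notice that, once one class is reflected onto the other, this device evaluates Feng's model exactly.

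## 2 Models

We use the model of [3]. For $t\ge1$, the examples
$$x(i)\sim U(0,1),\qquad y(i)\sim U(-1,0),\qquad i=1,\dots,t,$$
are independent, and the target function is $\mathrm{sign}(x)$. A new input is drawn from either class with probability $1/2$, so it is uniform on $[-1,1]$. A machine with threshold $x_0$ misclassifies it when it falls between $0$ and $x_0$. The generalization error is the probability of this event given the examples, which is $|x_0|/2$.

Reflect the negative examples by putting $z(i)=-y(i)$. The $x(i)$ and $z(i)$ are then $2t$ independent uniform points of $[0,1]$. Let
$$X=\min_i x(i),\qquad Y=\min_i z(i).$$
The support vectors are $X$ and $-Y$, written $x(tt)$ and $y(tt)$ in [3]. The SVM takes their midpoint $x_0=(X-Y)/2$, while Feng's worst learning machine takes $x_0=X$. The respective errors are
$$\epsilon(t)=\frac{|X-Y|}{4},\qquad \epsilon_w(t)=\frac X2. \tag{1}$$
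We write $\langle\cdot\rangle$ for expectation and $a^+=\max(a,0)$. Ties have probability zero and are ignored.

## 3 Generalization Errors: Symmetric Cases

Permuting independent uniform points does not change their joint law, so all their orderings are equally likely.

Add one more independent point $u\sim U(0,1)$. Given the examples, it falls between $X$ and $Y$ with probability $|X-Y|$. By Eq. (1) and the symmetry between $X$ and $Y$,
$$\langle\epsilon(t)\rangle=\tfrac12\,P(Y<u<X).$$
The event $Y<u<X$ says that $u$ is the smallest of the $t+1$ points $u,x(1),\dots,x(t)$, but is not the smallest of all $2t+1$ points. Its probability is therefore $\frac1{t+1}-\frac1{2t+1}$. This proves the main theorem.

**Theorem 1.** *For every $t\ge1$, the SVM satisfies*
$$\langle\epsilon(t)\rangle=\frac12\left(\frac1{t+1}-\frac1{2t+1}\right)=\frac{t}{2(t+1)(2t+1)}. \tag{2}$$
*In particular, $\langle\epsilon(t)\rangle=1/(4t)+O(t^{-2})$.*

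The order of the remainder cannot be improved, since
$$\frac1{4t}-\langle\epsilon(t)\rangle=\frac{3t+1}{4t(t+1)(2t+1)}\sim\frac{3}{8t^2}. \tag{3}$$
This term is lost in [3] when $X$ and $Y$ are replaced by independent exponential variables of rate $t$. For those variables the same subtraction gives Feng's equality exactly. Indeed, $P(\min(X,Y)>s)=e^{-2ts}$, so $\min(X,Y)$ has mean $1/(2t)$ and
$$\frac{\langle|X-Y|\rangle}{4}=\frac{\langle X\rangle-\langle\min(X,Y)\rangle}{2}=\frac12\left(\frac1t-\frac1{2t}\right)=\frac1{4t}.$$

The rest of the paper recovers the other error formulas of [3]. How does the SVM compare with the worst learning machine? To answer for all moments at once, fix $k\ge1$ and add $k$ independent uniform points $u(1),\dots,u(k)$ of $[0,1]$. Let $B$ be the event that all of them lie below $X$. Among the $t+k$ points $x(i),u(j)$, every set of $k$ is equally likely to be the lowest $k$. Hence
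$$\langle X^k\rangle=P(B)=\binom{t+k}{k}^{-1}. \tag{4}$$

**Theorem 2.** *The worst learning machine satisfies*
$$\langle\epsilon_w(t)\rangle=\frac1{2(t+1)}\sim\frac1{2t},\qquad \mathrm{var}(\epsilon_w(t))=\frac{t}{4(t+1)^2(t+2)}\sim\frac1{4t^2}.$$
*In terms of the margin $d=X+Y$, the SVM satisfies*
$$\langle\epsilon(t)\rangle=\frac{2t}{2t+1}\cdot\frac{\langle d\rangle}{8}.$$

*Proof.* Eq. (4) gives $\langle X\rangle=\langle Y\rangle=1/(t+1)$ and $\langle X^2\rangle=2/[(t+1)(t+2)]$. Substitute these values in Eq. (1), and compare $\langle d\rangle=2/(t+1)$ with Eq. (2). ∎

**Theorem 3.** *For all integers $t,k\ge1$, the SVM satisfies*
$$\langle\epsilon^k(t)\rangle=\frac1{4^k}\cdot\frac{2t}{2t+k}\binom{t+k}{k}^{-1}. \tag{5}$$
*In particular,*
$$\mathrm{var}(\epsilon(t))=\frac{t(2t^2+1)}{8(t+1)^2(t+2)(2t+1)^2}\sim\frac1{16t^2}.$$

*Proof.* As in the calculation of the mean,
$$\langle|X-Y|^k\rangle=2P\big(Y<u(j)<X\text{ for all }j\big)=2P(A\cap B),$$
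where $A$ is the event that the smallest of all $2t+k$ points is one of the $z(i)$. We have $P(A)=t/(2t+k)$. Permuting the $t+k$ points $x(i),u(j)$ leaves $A$ unchanged, so their orderings remain equally likely given $A$. Thus $P(A\cap B)=P(A)P(B)$, which gives Eq. (5).

For $k=2$ this reads $\langle\epsilon^2(t)\rangle=t/[8(t+1)^2(t+2)]$. Subtracting the square of Eq. (2) gives the variance. ∎

Asymptotically, then, the SVM halves both the mean and the standard deviation of the error, as Feng found.

## 4 Generalization Errors: Non-symmetric Cases

Now stretch the negative class, both examples and new inputs, by a factor $L>0$. The support vectors become $X$ and $-LY$, and the SVM takes $x_0=(X-LY)/2$. A new input has density $1/2$ on $[0,1]$ and $1/(2L)$ on $[-L,0]$, so the error $\epsilon_L(t)$ is given by
$$4\epsilon_L(t)=(X-LY)^++(Y-X/L)^+. \tag{6}$$
At most one of the two terms is nonzero.

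**Theorem 4.** *For all $L>0$ and all integers $t,k\ge1$,*
$$1-\frac{2k}{t+k}\ \le\ 4^k\binom{t+k}{k}\langle\epsilon_L^k(t)\rangle\ \le\ 1. \tag{7}$$
*In particular, uniformly in $L$,*
$$\langle\epsilon_L(t)\rangle=\frac1{4t}+O(t^{-2}),\qquad \mathrm{var}(\epsilon_L(t))=\frac1{16t^2}+O(t^{-3}).$$

*Proof.* Put $W=\min_j u(j)$ and
$$A_1=\{LY<\min(X,W)\},\qquad A_2=\{X/L<\min(Y,W)\}.$$
All the $u(j)$ satisfy $LY<u(j)<X$ exactly when $A_1\cap B$ occurs. Permuting the points $x(i),u(j)$ leaves $A_1$ unchanged, so as before
$$\big\langle[(X-LY)^+]^k\big\rangle=P(A_1)\binom{t+k}{k}^{-1}.$$
Exchanging the classes and replacing $L$ by $1/L$ gives the same formula for the second term of Eq. (6), with $A_2$ in place of $A_1$. The middle expression in Eq. (7) therefore equals $P(A_1)+P(A_2)$.

The events $A_1$ and $A_2$ are disjoint, which gives the upper bound. One of them occurs whenever $W$ exceeds both $X$ and $Y$. Since $P(W<X)=P(W<Y)=k/(t+k)$, this gives the lower bound. The mean and variance follow from the cases $k=1,2$. ∎

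The margin $d=X+LY$ has mean $(1+L)/(t+1)$, so we also recover Feng's relation $\langle\epsilon_L(t)\rangle\sim\langle d\rangle/[4(1+L)]$.

Eq. (7) identifies the limiting distribution as well. It gives $\langle(4t\epsilon_L(t))^k\rangle\to k!$, the $k$th moment of the exponential law of mean one. Convergence of all moments to those of a law whose moment generating function is finite near zero implies convergence in distribution [2, Theorems 30.1 and 30.2]. Hence
$$P(4t\epsilon_L(t)>s)\to e^{-s},\qquad s\ge0.$$
For $L=1$ this law is announced in [3], with the proof referred to a paper then in preparation.

If $X$ and $Y$ in Eq. (6) are taken to be independent exponentials of rate $t$, the law is exact. The textbook lack-of-memory argument gives, for $s\ge0$,
$$\begin{aligned}P(4\epsilon_L(t)>s)&=P(X>LY+s)+P(Y>X/L+s)\\&=e^{-ts}\,[P(X>LY)+P(Y>X/L)]=e^{-ts}.\end{aligned}$$
In that model the mean and variance are therefore exactly $1/(4t)$ and $1/(16t^2)$ for every $L$.

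## 5 Non-symmetric SVM

When the negative class is the wider one, say $L\ge1$, Feng proposes the threshold $(X-Y)/2$ in place of the midpoint $(X-LY)/2$. Its error is
$$\tilde\epsilon_L(t)=\frac{(X-Y)^+}{4}+\frac{(Y-X)^+}{4L}.$$
The two numerators have the same law, and at most one is nonzero. Consequently
$$\langle\tilde\epsilon_L^{\,k}(t)\rangle=\frac{1+L^{-k}}2\,\langle\epsilon^k(t)\rangle,$$
and Eq. (5) gives every moment. In particular,
$$\langle\tilde\epsilon_L(t)\rangle=\left(1+\frac1L\right)\frac{t}{4(t+1)(2t+1)}\sim\frac1{8t}+\frac1{8tL},$$
in agreement with [3]. This threshold requires $L$ to be known. We do not analyse the implementation by sample means that Feng sketches.

## 6 Discussion

After reflection, the error of the one-dimensional SVM is a quarter of the distance between two minima. That distance is the chance that an extra point lands between them, and its mean is found by counting. This replaces both stages of the original proof, the passage to extreme value limits and the integration. Three remarks delimit the result.

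- Lack of memory also shortens Feng's integrals, as Section 4 shows, but it applies to the exponential variables. To return from them to uniform examples one still needs a limit theorem and a justification for taking means in the limit. The proof of Theorem 1 needs neither.
- The discussion in [3] takes the second term of the mean to be exponentially small, and suggests looking for a machine with error of that order. By Eq. (3) the second term is $-3/(8t^2)$, so this model gives no evidence for such a machine.
- Uniformity of the inputs is what turns lengths into probabilities. We make no claim for other input distributions or for higher dimensions.
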